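\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\AReg}{\operatorname{AReg}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ee}{\mathsf e}
\newcommand{\eps}{\varepsilon}

\title{Optimal Agnostic Control over Long Horizons:\\ The Minimax Regret and the Size and Shape\\ of the Least Favorable Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a particle obeying $dq=(aq+u)\,dt+dW$, with quadratic cost over a horizon $T$, when $a$ is known only to lie in $[-A,A]$. Carruth, Eggl, Fefferman and Rowley proved, under an assumption on a Bellman equation, that the worst-case regret is minimized by an optimal Bayesian strategy for some prior living on a finite set $E$. Working with randomized strategies in the weak formulation, we prove this with no assumption on the Bellman equation, and we make it quantitative for large $T$. The set $E$ has between $c\sqrt T/\log T$ and $CT$ points, and comes within $C(\log T)^2/\sqrt T$ of every point of $[-A,A]$. We expand the minimax regret to three terms, and we find the limit of the rescaled prior. For example, if $A>1/\sqrt3$, the least worst-case multiplicative regret is
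\[
1+\frac{3\sqrt3}{4T}\Big(\log T-\log\log T+\log\frac{4}{3\sqrt3\,e}+o(1)\Big),
\]
and the prior is asymptotically normal, with center $1/\sqrt3$ and variance $16/(9\log T)$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns ``agnostic control,'' the form of adaptive control developed in \cite{CEFRW,CEFR1,CEFR2}. One must steer a system with an unknown parameter for a given finite time, and one asks for exactly the least possible regret in the worst case.

The main theorem of \cite{CEFR1} solves this problem for a model system, by reducing it to Bayesian control for a prior with finitely many atoms. That theorem is conditional on an assumption about a PDE. It is also qualitative: it doesn't say how many atoms there are, where the mass lies, or how large the optimal regret is. Here we dispense with the assumption, and we address these three questions for long horizons.

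\subsection*{The Model System}

Fix $A>0$, $q_0\in\R$ and $T>0$. The position $q$ and the control $u$ satisfy
\begin{equation}\label{sde}
dq=(aq+u)\,dt+dW,\qquad q(0)=q_0,\qquad \Cost=\int_0^T(q^2+u^2)\,dt .
\end{equation}
Here $W$ is a Brownian motion and $a\in[-A,A]$ is unknown. A strategy $\sigma$ chooses $u$ from past observations, possibly at random. We use the weak formulation, given in Section \ref{sec:strategies}. Let $J(\sigma,a)$ be the expected cost, and let $J_0(a)$ be its minimum when $a$ is known. That minimum is attained by $u=-\kappa(t,a)q$ for an explicit gain $\kappa$. Far from the terminal time, $\kappa(t,a)$ is close to
\[
k(a)=a+\lambda(a),\qquad\text{where }\lambda(a)=\sqrt{1+a^2}.
\]

\underline{In Bayesian control} we are given a prior $\nu$, and a strategy is \emph{optimal for $\nu$} if it minimizes $\int J(\sigma,a)\,d\nu(a)$.

\underline{In agnostic control} we minimize the supremum over $a\in[-A,A]$ of one of three regrets:
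\begin{itemize}
\item the \emph{additive regret} $\AReg(\sigma,a)=J(\sigma,a)-J_0(a)$;
\item the \emph{multiplicative regret} $J(\sigma,a)/J_0(a)$;
\item the \emph{hybrid regret} $J(\sigma,a)/(J_0(a)+\gamma)$, for a fixed $\gamma>0$.
\end{itemize}
We put $\gamma=0$ in the first two cases. To treat all three together, we set
\begin{equation}\label{R}
R(\sigma,a)=\omega_T(a)\,[\AReg(\sigma,a)-\gamma],\qquad R_*=\inf_\sigma\sup_{|a|\le A}R(\sigma,a),
\end{equation}
where $\omega_T=1$ for additive regret and $\omega_T=T/(J_0+\gamma)$ otherwise. Thus the additive regret is $R$, while the multiplicative or hybrid regret is $1+R/T$.

We begin with Bayesian control. Our first result says that an optimal control is close to the posterior average of the known-$a$ controls.

\begin{thm}\label{thm1}
Let $\nu$ be any prior on $[-A,A]$, and suppose $\sigma$ is optimal for $\nu$. Let $\nu_t$ be the posterior at time $t$, and $V(t)$ its variance. Then almost surely, for almost every $t$,
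\[
\Big|u(t)+q(t)\int\kappa(t,a)\,d\nu_t(a)\Big|\le C\sqrt{V(t)}\,\log\big(2+T+q(t)^2\big),
\]
where $C$ depends only on $A$.
\end{thm}

In particular, $|u|\le C(|q|+\log(2+T))$. A linear bound of this kind is part of the PDE Assumption of \cite{CEFR1}. We neither use nor prove that assumption. Theorem \ref{thm1} takes its place in the proof of the following unconditional form of \cite[Theorem 3]{CEFR1}.

\begin{thm}\label{thm2}
For every $A,T>0$, every $q_0$, and each of the three regrets, there are a prior $\nu$, a finite set $E\subset[-A,A]$ and a strategy $\sigma$ such that:
\begin{itemize}
\item[\emph{(I)}] $\sigma$ is optimal for $\nu$;
\item[\emph{(II)}] $\nu(E)=1$;
\item[\emph{(III)}] $E$ is the set of all maximizers of $R(\sigma,\cdot)$ on $[-A,A]$;
\item[\emph{(IV)}] no strategy has smaller worst-case regret than $\sigma$.
\end{itemize}
\end{thm}

Our strategies include those of \cite{CEFR1}, so (IV) compares $\sigma$ with all of them. We don't claim that $\sigma$ itself lies in the narrower class used there. However, the piecewise constant strategies from which that class is built give the same infimum $R_*$ (Lemma \ref{lem:partitions}).

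To state our main result, let $\omega=1$ for additive regret and $\omega=1/k$ otherwise. Set
\[
w=\omega\cdot(k')^2,\qquad\text{so that } w=k^2/\lambda^2\ \text{ or }\ w=k/\lambda^2,\ \text{respectively.}
\]
Let $a_*$ be the point of $[-A,A]$ where $w$ is largest, and put $w_*=w(a_*)$. The function $k^2/\lambda^2$ is increasing, while $k/\lambda^2$ peaks at $1/\sqrt3$. So there are two cases.

\underline{Case 1}: \emph{additive regret, or $A<1/\sqrt3$.} Then $a_*=A$ and $\beta:=w'(A)/w(A)>0$. We set
\[
\eps=1/\log T,\qquad \Delta(z)=\beta|z|/2,\qquad \Gamma=(-\infty,0].
\]

\underline{Case 2}: \emph{multiplicative or hybrid regret, and $A\ge1/\sqrt3$.} Then $a_*=1/\sqrt3$ and $w_*=3\sqrt3/4$. We set
\[
\eps=1/\sqrt{\log T},\qquad \Delta(z)=9z^2/32,\qquad
\Gamma=\begin{cases}\R&\text{if }A>1/\sqrt3,\\(-\infty,0]&\text{if }A=1/\sqrt3.\end{cases}
\]
In both cases, let $Z=\int_\Gamma e^{-\Delta}$ and $p_*=Z^{-1}e^{-\Delta}\mathbf 1_\Gamma$. Thus $p_*$ is an exponential, normal or half-normal density.

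\begin{thm}[Main Theorem]\label{thm3}
Fix $A$, $q_0$ and the notion of regret. For each $T$, let $(\nu,E,\sigma)$ be any triple satisfying \emph{(I), (II), (III)}. There are constants $c,C,T_0>0$, depending only on $A,q_0,\gamma$, for which the following hold.
\begin{itemize}
\item[\emph{(V)}] For $T\ge T_0$,
\[
c\,\eps\sqrt T\le\#\supp\nu\le\#E\le CT,
\]
and every point of $[-A,A]$ lies within $C(\log T)^2/\sqrt T$ of an atom of $\nu$.
\item[\emph{(VI)}] As $T\to\infty$,
\[
R_*=w_*\log\frac{Z^2\eps^2\,T}{4\pi e\,\lambda(a_*)}-\gamma\,\omega(a_*)+o(1).
\]
\item[\emph{(VII)}] As $T\to\infty$, the law of $(a-a_*)/\eps$ under $\nu$ converges weakly to $p_*(z)\,dz$.
\end{itemize}
\end{thm}

For additive regret we have $Z=k\lambda^2$, with $k,\lambda$ evaluated at $A$, so (VI) reads
\[
R_*=\frac{k^2}{\lambda^2}\Big(\log T-2\log\log T+\log\frac{k^2\lambda^3}{4\pi e}\Big)+o(1).
\]
For multiplicative regret with $A>1/\sqrt3$ we have $Z^2=32\pi/9$, and we obtain the formula in the abstract. That formula involves neither $A$ nor $q_0$.

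\subsection*{Recap}

An optimal agnostic controller acts as if $a$ were drawn from a finite list. Over a long horizon the list has polynomial length and fills out the whole interval. Nevertheless, almost all of the prior mass sits in a window of width comparable to $\eps$ about the single hardest parameter $a_*$.

\subsection*{Ideas from the Proofs}

If we measure time by the clock $\int q^2\,dt$, then under every strategy the observations become a Brownian motion with drift $a$. The control only affects how far this clock runs, and low regret forces it to run to about $T/(2\lambda(a))$. This reduces (VI) and (VII) to an estimation problem for a Gaussian mean.

To count the points of $E$ we need information on the exact optimizer, which is not explicit. That comes from Theorem \ref{thm1}. To prove it, we shift the trajectory slightly and compute the change in likelihood, which is proportional to the distance from $a$ to a reference value of our choice. Theorem \ref{thm1} implies that a gap in the prior causes large regret inside the gap. This has two consequences. The prior is spread out enough to make the regret analytic, and of size $e^{CT}$, in a complex neighborhood of $[-A,A]$ independent of $T$. Also, the regret is large just outside $[-A,A]$. Jensen's formula then bounds $\#E$.

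\subsection*{Future Directions}

\begin{itemize}
\item Our bounds don't determine the order of $\#E$. The analogy with the Gaussian channel, described below, suggests testing the exponent $2/3$.
\item We don't know whether randomization can be avoided in Theorem \ref{thm2}.
\item With several unknown parameters, one should find the analogue of $w$ and of the limit law.
\end{itemize}

\subsection*{Survey of Prior Literature}

The closest work is \cite{CEFR1}. From it we take the problem, the statistics $\zeta_1,\zeta_2$, and the proof of finiteness by analyticity and exponential growth. Its companion \cite{CEFR2} gives almost optimal strategies for unbounded $a$, under a similar PDE Assumption. The weak formulation goes back to \cite{FP}; see also \cite{BKR}. In \cite{CKM}, Bayesian problems with bounded coefficients and controls are treated through viscosity solutions. Our existence proof is a standard compactness and separation argument in the tradition of Wald \cite{Wald}.

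Logarithmic regret in adaptive regulation has been known since Lai \cite{Lai}. For linear-quadratic control with known input matrix, see \cite{CCK,JP}; Liu \cite{Liu} characterizes when the local minimax regret has order $\log T$. We know of no earlier expansion of the minimax regret of \eqref{sde} to constant order, nor of earlier bounds on $\#E$.

Statements (VI) and (VII) are modeled on the theorem of Clarke and Barron \cite{CB} on entropy risk; see also \cite{Bickel}. In \cite{CB} the limiting prior is Jeffreys' prior. Here the nonconstant weight $w$ makes the prior concentrate, and produces the $\log\log T$ term. Formula \eqref{D} below is a form of Duncan's identity \cite{Duncan}, and the change of clock is classical in sequential estimation \cite{LS}. Shifting a path through Girsanov's theorem is an idea of Bismut \cite{Bismut}.

Counting atoms from below by entropy, and from above by zeros of an analytic function, follows Dytso, Yagli, Poor and Shamai \cite{DYPS}. They studied the Gaussian channel with amplitude bound $M$, and obtained bounds of order $M$ and $M^2$. In our problem $\sqrt T$ plays the part of $M$. For the channel, the order $M^{4/3}$ has recently been obtained \cite{FBD,Heat}.

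\section{The Game}

\subsection{Setup}

We write $I=[-A,A]$ and $I^+=[-A-1,A+1]$, and we let $\Pi$ be the nearest-point map onto $I$. Set
\[
\ell=\log(2+T),\qquad \Lambda(t)=\log\big(2+T+q(t)^2\big)\le\ell+|q(t)| .
\]
Constants $c,C$ depend only on $A,q_0,\gamma$, and may change from line to line. Further dependence is shown by a subscript. In the estimates that lead to Theorem \ref{thm1}, the constants depend only on $A$.

\subsection{Strategies}\label{sec:strategies}

A \emph{strategy} $\sigma$ consists of a filtered probability space $(\Omega,(\F_t),\PP_0)$ satisfying the usual conditions, an $(\F_t)$-Brownian motion $X$, and a progressively measurable process $u$ with $\int_0^Tu^2<\infty$ almost surely. We define
\begin{gather}
q(t)=q_0+X(t)+\int_0^tu,\qquad \zeta_2(t)=\int_0^tq^2,\notag\\
\zeta_1(t)=\int_0^tq\,dX=\tfrac12\big(q(t)^2-q_0^2-t\big)-\int_0^tqu,\label{zeta}\\
L_a(t)=\exp\big(a\zeta_1(t)-\tfrac12a^2\zeta_2(t)\big),\qquad
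J(\sigma,a)=\E_0\int_0^TL_a(t)\,(q^2+u^2)\,dt.\notag
\end{gather}
Suppose $J(\sigma,a)<\infty$, and let $\tau_n$ be the first time that $\zeta_2=n$ (or $T$). Then
\[
\E_0[L_a(\tau_n)\log L_a(\tau_n)]=\tfrac12a^2\,\E_0\int_0^{\tau_n}L_aq^2\le\tfrac12a^2J(\sigma,a),
\]
so $L_a$ is a true martingale. By Girsanov's theorem, $W=X-a\int q$ is a Brownian motion under $\PP_a=L_a(T)\PP_0$. Thus \eqref{sde} holds under $\PP_a$, and $J(\sigma,a)=\E_a[\Cost]$.

We call $\sigma$ \emph{tame} if $|u|\le K(1+|q|)$ for some constant $K$. Stopping at $\tau_n$ and applying Gronwall's inequality, we see that a tame strategy has finite cost for every real $a$. Likewise, a finite cost stays finite if we switch to a tame control at a stopping time. A feedback $u=-g(t,\zeta_1,\zeta_2)q$, with $g$ bounded and locally Lipschitz, defines a tame strategy, since the equations for $(q,\zeta_1,\zeta_2)$ have a nonexploding strong solution driven by $X$.

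Given a prior $\nu$ with $\int J(\sigma,a)\,d\nu<\infty$, we write $\PP$ and $\E$ for the joint law $d\nu(a)\,d\PP_a$. Under this law, $W$ is a Brownian motion for the filtration generated by $a$ and $\F_t$. The posterior given $\F_t$ is $\nu_t=\nu_{\zeta_1(t),\zeta_2(t)}$, where $\nu_{y,s}$ is the probability measure
\[
d\nu_{y,s}(b)\ \propto\ e^{by-b^2s/2}\,d\nu(b).
\]

\subsection{Known $a$}

The Riccati equation $-\partial_t\kappa=1+2a\kappa-\kappa^2$, $\kappa(T,a)=0$, has the solution
\begin{equation}\label{kappa}
\kappa(t,a)=\frac{1-e^{-2\lambda(T-t)}}{(\lambda-a)+(\lambda+a)e^{-2\lambda(T-t)}}\in[0,k(a)].
\end{equation}
For $a\in I^+$ we have $k'=k/\lambda\ge c$ and
\begin{equation}\label{layer}
|\kappa(t,a)-k(a)|+|\partial_a\kappa(t,a)-k'(a)|\le Ce^{-(T-t)} .
\end{equation}
We set
\[
r(t)=u(t)+\kappa(t,a)q(t),\qquad \rho(t)=\int_t^Tr^2 .
\]
Both depend on the true parameter $a$. If $J(\sigma,a)<\infty$, then It\^o's formula for $\kappa q^2$ gives
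\begin{equation}\label{regid}
J(\sigma,a)=J_0(a)+\E_a[\rho(0)],\qquad J_0(a)=\kappa(0,a)q_0^2+\int_0^T\kappa(t,a)\,dt .
\end{equation}
In particular, $J_0=kT+O(1)$ and $\omega_T=\omega+O(1/T)$ on $I^+$ as $T\to\infty$.

For $t\le s$, let $G_a(s,t)=\exp\int_t^s(a-\kappa(t',a))\,dt'$. Since $a-k=-\lambda\le-1$, estimate \eqref{layer} gives $G_a(s,t)\le Ce^{-(s-t)}$ for $a\in I^+$. Under $\PP_a$ we have
\begin{gather}
q(s)=G_a(s,\tau)q(\tau)+\int_\tau^sG_a(s,t)\,\big(dW(t)+r(t)\,dt\big),\label{voc}\\
d(q^2)=\big[-2\lambda q^2+2(k-\kappa)q^2+2qr+1\big]dt+2q\,dW.\label{ito}
\end{gather}

\begin{lem}[Lemma on Energy]\label{lem:energy}
Let $a\in I^+$ and $J(\sigma,a)<\infty$.
\begin{itemize}
\item[\emph{(A)}] For every stopping time $\tau$,
\[
\E_a\Big[\int_\tau^Tq^2+\max_{[\tau,T]}q^2\,\Big|\,\F_\tau\Big]\le C\big(1+T+q(\tau)^2+\E_a[\rho(\tau)|\F_\tau]\big).
\]
\item[\emph{(B)}] If $T$ is large, $\AReg(\sigma,a)\le\ell^4$ and $\sqrt T\le t\le T$, then
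\[
\E_a\Big|\zeta_2(t)-\frac{t}{2\lambda(a)}\Big|\le C\ell^2\sqrt t .
\]
\end{itemize}
\end{lem}

\begin{proof}
The bound for $\int q^2$ follows from \eqref{voc} and Young's convolution inequality. The bound for $\max q^2$ then follows from \eqref{ito} and Doob's inequality.

Under the hypotheses of (B), formula \eqref{voc} gives $\E_aq(s)^2\le C\ell^4$ for all $s$, and $\E_a\zeta_2(t)\le Ct$. By \eqref{ito} and \eqref{layer},
\[
|2\lambda\zeta_2(t)-t|\le q_0^2+q(t)^2+C\int_0^te^{-(T-s)}q^2\,ds+2\sqrt{\zeta_2(t)\rho(0)}+2\Big|\int_0^tq\,dW\Big| .
\]
Taking expectations yields (B).
\end{proof}

\subsection{Information Time}

Under $\PP_a$, the martingale $\zeta_1-a\zeta_2=\int q\,dW$ has quadratic variation $\zeta_2$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, it equals $B(\zeta_2(t))$ for a standard Brownian motion $B$ on an enlarged space. Put $Y(s)=as+B(s)$. Then for Borel $f\ge0$,
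\begin{equation}\label{clock}
\int_0^tf(\zeta_1,\zeta_2)\,q^2\,dt'=\int_0^{\zeta_2(t)}f(Y(s),s)\,ds .
\end{equation}
We call $s$ the \emph{information time}. Under a joint law $\PP$, the process $B$ is independent of $a$. The same construction applies to the increments of $\zeta_1,\zeta_2$ after a stopping time $\tau$; the resulting Brownian motion is independent of $a$ and $\F_\tau$.

\begin{lem}[Lemma on Random Horizons]\label{lem:horizon}
Let $j\in\{0,1\}$, and let $f(s)\ge0$ be a measurable process with $\|f(s)\|_{L^4}\le K(1+s)^{-1}\log^j(2+s)$. Then for any random variable $\Theta\ge0$,
\[
\Big\|\int_0^\Theta f(s)\,ds\Big\|_{L^2}\le CK\log^{j+1}(2+\E\Theta).
\]
The same holds with all expectations conditioned on a $\sigma$-algebra.
\end{lem}

\begin{proof}
By the inequalities of Minkowski, H\"older and Markov, the left side is at most $\int_0^\infty\|f(s)\|_{L^4}\min\{1,\E\Theta/s\}^{1/4}\,ds$.
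\end{proof}

\begin{lem}[Lemma on Posteriors]\label{lem:post}
For any prior $\nu$, any $x,y\in\R$ and any $s,\delta>0$,
\[
\int(b-y/s)^2\,d\nu_{y,s}(b)\le\big(\delta+|y/s-x|\big)^2+\frac2s\log\frac1{\nu[x-\delta,x+\delta]} .
\]
\end{lem}

\begin{proof}
Let $h(b)=\frac s2(b-y/s)^2$. By Jensen's inequality,
\[
\int h\,d\nu_{y,s}\le\log\int e^h\,d\nu_{y,s}=-\log\int e^{-h}\,d\nu .
\]
Now restrict the last integral to $[x-\delta,x+\delta]$.
\end{proof}

\subsection{A Fallback Strategy}

For a stopping time $\tau$ and $t\ge\tau$, define
\[
b_\tau(t)=\Pi\Big(\frac{\zeta_1(t)-\zeta_1(\tau)}{1+\zeta_2(t)-\zeta_2(\tau)}\Big),\qquad
H_\tau=\int_\tau^T(b_\tau(t)-a)^2q^2\,dt .
\]
Let $a\in I$. In the information time started at $\tau$, we have $|b_\tau-a|\le|B(s)-a|/(1+s)$. So Lemma \ref{lem:horizon} shows that, for any strategy of finite cost,
\begin{equation}\label{H}
\E[H_\tau^2|\F_\tau]^{1/2}\le C\log\Big(2+\E\Big[\int_\tau^Tq^2\,\Big|\,\F_\tau\Big]\Big).
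\end{equation}
This holds for the joint law of any prior on $I$, including a point mass.

\begin{lem}[Fallback Lemma]\label{lem:fallback}
Let $a\in I$ and $J(\sigma,a)<\infty$. If $u=-\kappa(t,b_\tau(t))q$ for $t\ge\tau$, then $\E_a[\rho(\tau)|\F_\tau]\le C\Lambda(\tau)$.
\end{lem}

\begin{proof}
We have $\rho(\tau)\le CH_\tau$. Let $y=\E_a[\int_\tau^Tq^2|\F_\tau]$, which is finite. By \eqref{H} and Lemma \ref{lem:energy}(A), $y\le C(1+T+q(\tau)^2+\log(2+y))$. Hence $y\le C(1+T+q(\tau)^2)$, and \eqref{H} gives the conclusion.
\end{proof}

\section{Optimal Bayesian Strategies}

In this section $\sigma$ is optimal for a prior $\nu$ on $I$, and $\E$ refers to the joint law. By \eqref{regid}, $\sigma$ minimizes $\E[\rho(0)]$. Our goal is Theorem \ref{thm1}.

\subsection{The Regret-to-Go}

\begin{lem}[Lemma on the Regret-to-Go]\label{lem:togo}
For each $t\in[0,T]$, we have $\E[\rho(t)^2|\F_t]\le C\Lambda(t)^2$ almost surely.
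\end{lem}

\begin{proof}
For every stopping time $\tau$,
\begin{equation}\label{dp}
\E[\rho(\tau)|\F_\tau]\le C\Lambda(\tau),
\end{equation}
with $C$ as in Lemma \ref{lem:fallback}. Otherwise we could lower $\E[\rho(0)]$ by switching to the fallback strategy at time $\tau$, on the event where \eqref{dp} fails.

Fix $t$. Averaging Lemma \ref{lem:energy}(A) over the posterior and using \eqref{dp}, we find that
\[
\E\Big[\int_t^Tq^2+\max_{[t,T]}q^2\,\Big|\,\F_t\Big]\le C\big(1+T+q(t)^2\big).
\]
Hence, by \eqref{H} and the concavity of $x\mapsto\log^2(e+x)$, the random variable $\xi=H_t+\max_{[t,T]}\Lambda$ satisfies $\E[\xi^2|\F_t]\le C\Lambda(t)^2$.

The process $r$ depends on $a$, so we compare it with the observable process $\hat r(s)=u(s)+\kappa(s,b_t(s))q(s)$. Note that $\int_t^T(r-\hat r)^2\le CH_t$. Put $U(s)=\int_t^s\hat r^2$. By \eqref{dp}, every stopping time $\tau\ge t$ satisfies
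\[
\E[U(T)-U(\tau)|\F_\tau]\le C\,\E[\xi|\F_\tau].
\]
We now use the argument of Garsia and Neveu \cite[Chapter VI]{DM}. Taking $\tau$ to be the first time that $U$ exceeds $y$ (or $T$), we get
\[
\E[(U(T)-y)_+|\F_t]\le C\,\E[\xi\,\mathbf 1_{U(T)>y}|\F_t].
\]
Integrate over $y\in[0,n]$, and set $U_n=\min\{U(T),n\}$. This gives $\frac12\E[U_n^2|\F_t]\le C\,\E[\xi U_n|\F_t]$. By Cauchy--Schwarz and monotone convergence, $\E[U(T)^2|\F_t]\le C\Lambda(t)^2$. Finally, $\rho(t)\le2U(T)+CH_t$.
\end{proof}

In particular $\rho(0)\in L^2(\PP)$. By \eqref{voc}, also $\Cost\in L^2(\PP)$.

\subsection{Shifting the Trajectory}

Fix $b\in I$ and a bounded $(\F_t)$-progressive process $v$. Define the bounded process
\[
h(s)=\int_0^sG_b(s,t)v(t)\,dt,\qquad\text{so that }h'=(b-\kappa(s,b))h+v .
\]
We write $\mathcal E(M)=\exp(M-\frac12\langle M\rangle)$ for the stochastic exponential. For real $\theta$, we define a new strategy on the same filtered space by
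\[
\tilde\PP_0=\mathcal E\Big(-\theta b\int h\,dX\Big)(T)\,\PP_0,\qquad
\tilde X=X+\theta b\int h,\qquad
\tilde u=u+\theta\big(v-\kappa(s,b)h\big).
\]
By Girsanov's theorem, $\tilde X$ is a Brownian motion under $\tilde\PP_0$. For this strategy,
\[
\tilde q=q+\theta h,\qquad \tilde r=r+\theta g,\qquad\text{where } g=v+\big(\kappa(s,a)-\kappa(s,b)\big)h .
\]
Completing the square, and using $a\tilde q-\theta bh=aq+\theta(a-b)h$, we find that
\[
\tilde L_a\cdot\mathcal E\Big(-\theta b\int h\,dX\Big)
=\mathcal E\Big(\int(a\tilde q-\theta bh)\,dX\Big)=L_a\cdot\mathcal E(\theta N),
\]
where $N=(a-b)\int h\,dW$.

Since $a$ and $h$ are bounded, $\mathcal E(\theta N)(T)$ and its $\theta$-derivative have all moments, uniformly for $|\theta|\le1$. So the new strategy has finite Bayesian cost, and its Bayesian regret
\[
\E\Big[\mathcal E(\theta N)(T)\int_0^T(r+\theta g)^2\Big]
\]
is differentiable in $\theta$. It is least at $\theta=0$, whence
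\begin{equation}\label{foc}
\E\Big[N(T)\rho(0)+2\int_0^Trg\Big]=0 .
\end{equation}

Let $M(t)=\int_t^TG_b(s,t)\,dW(s)$. This is a centered Gaussian variable of variance at most $C$, independent of $a$ and $\F_t$. Since $G_b(s,t)=G_b(s,0)/G_b(t,0)$, an integration by parts gives $N(T)=(a-b)\int_0^Tv(t)M(t)\,dt$. By independence,
\[
\E\big[(a-b)v(t)M(t)\rho(0)\big]=\E\big[(a-b)v(t)M(t)\rho(t)\big].
\]
Thus \eqref{foc} says that $\E\int_0^Tv(t)\{2r(t)+\Psi(t)\}\,dt=0$, where
\[
\Psi(t)=(a-b)M(t)\rho(t)+2\int_t^TG_b(s,t)\big(\kappa(s,a)-\kappa(s,b)\big)r(s)\,ds .
\]
Since $v$ is arbitrary, $2\E[r(t)|\F_t]=-\E[\Psi(t)|\F_t]$ for almost every $t$, almost surely. Moreover,
\[
|\Psi(t)|\le|a-b|\,|M(t)|\,\rho(t)+C|a-b|\,\rho(t)^{1/2}.
\]
Cauchy--Schwarz, the independence of $M(t)$, and Lemma \ref{lem:togo} now give
\[
\big|\E[r(t)|\F_t]\big|\le C\,\E[(a-b)^2|\F_t]^{1/2}\,\Lambda(t).
\]
This holds simultaneously for all rational $b\in I$, and the left side doesn't involve $b$. Taking the infimum over $b$ proves Theorem \ref{thm1}. \qed

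\medskip
On $\F_T$, the measure $\PP$ is equivalent to $\PP_0$. So after changing $u$ on a null set, we may assume that the estimate holds everywhere. Writing $\bar a(t)$ for the posterior mean, we deduce that
\begin{equation}\label{ce}
|u(t)+\kappa(t,\bar a(t))q(t)|\le C\sqrt{V(t)}\,\big(|q(t)|+\ell\big),\qquad |u(t)|\le C\big(|q(t)|+\ell\big).
\end{equation}
In particular, $\sigma$ is tame.

\section{Agnostic Control}

\subsection{A Saddle Point}

Let $\mathcal C$ be the class of strategies for which $J(\sigma,\cdot)$ is finite and continuous on $I$.

\begin{lem}[Truncation Lemma]\label{lem:trunc}
For any prior $\mu$ on $I$, the infimum of $\int J(\sigma,a)\,d\mu$ over $\mathcal C$ equals the infimum over all strategies.
\end{lem}

\begin{proof}
Suppose $\int J(\sigma,a)\,d\mu<\infty$. For $n>|q_0|$, let $\tau$ be the first time that $|q(t)|+\int_0^t(q^2+u^2)$ reaches $n$ (or $T$). Let $\sigma_n$ follow $\sigma$ until $\tau$, and then play $u=0$. We have
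\[
J(\sigma_n,a)=\E_0\Big[L_a(\tau)\Big\{\int_0^\tau(q^2+u^2)+g(\tau,q(\tau),a)\Big\}\Big],
\]
where $g$ is the expected cost-to-go for $u=0$. This function is continuous, is at most $C_T(1+q^2)$, and vanishes at time $T$. By \eqref{zeta}, $L_a(\tau)$ is bounded, so $\sigma_n\in\mathcal C$. Also,
\[
\int J(\sigma_n,a)\,d\mu\le\int J(\sigma,a)\,d\mu+C_T\,\E\big[(1+\max q^2)\mathbf 1_{\tau<T}\big].
\]
The last term tends to zero, by Lemma \ref{lem:energy}(A) and dominated convergence.
\end{proof}

\begin{lem}[Compactness Lemma]\label{lem:compact}
If $\sup_nJ(\sigma_n,0)<\infty$, then there is a strategy $\sigma$ such that, along a subsequence, $J(\sigma,a)\le\liminf J(\sigma_n,a)$ for all $a$.
\end{lem}

\begin{proof}
Put $U_n(t)=\int_0^tu_n$. Since $\E_0\int u_n^2$ is bounded, the laws of $(X_n,U_n,\|u_n\|_{L^2})$ are tight in $C[0,T]^2\times\R$. By Skorokhod's representation, we may assume that a subsequence converges almost surely. The limit $(X,U)$ has $U=\int u$, with $u_n\to u$ weakly in $L^2[0,T]$.

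Independence of the increments of $X_n$ from the past passes to the limit. So $X$ is a Brownian motion in the augmented filtration of $(X,U)$, and the left derivative of $U$ is a progressive version of $u$. This defines $\sigma$. By \eqref{zeta}, $q$, $\zeta_1$, $\zeta_2$ and each $L_a$ converge uniformly in $t$. Weak lower semicontinuity and Fatou's lemma finish the proof.
\end{proof}

By tossing a coin at time $0$, we see that $\{R(\sigma,\cdot):\sigma\in\mathcal C\}$ is a convex subset of $C(I)$. Let $R_1=\inf_{\sigma\in\mathcal C}\max_IR(\sigma,\cdot)$. Our convex set misses the open convex set $\{f:\max f<R_1\}$, so some nonzero signed measure separates the two. The latter set is stable under subtracting nonnegative functions, so we may take this measure to be a probability $\mu$. Thus
\[
\int R(\sigma',a)\,d\mu\ge R_1\qquad\text{for all }\sigma'\in\mathcal C .
\]
By Lemma \ref{lem:trunc}, applied to the prior $\nu\propto\omega_T\mu$, the same holds for all strategies $\sigma'$.

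On the other hand, $0\in I$, so Lemma \ref{lem:compact} applies to a minimizing sequence in $\mathcal C$. It gives a strategy $\sigma$ with $R(\sigma,\cdot)\le R_1$ on $I$. Therefore $R_1=R_*$, the strategy $\sigma$ is optimal for $\nu$, and $\nu$ is carried by
\[
E=\{a\in I:R(\sigma,a)=R_*\}.
\]
This proves Theorem \ref{thm2}, except for the finiteness of $E$.

\subsection{Analytic Continuation}\label{sec:analytic}

By \eqref{ce}, $\sigma$ is tame. For real $x$, Gronwall's inequality gives $\max|q|\le C_{T,x}(1+\max|W|)$ under $\PP_x$, with $C_{T,x}$ locally bounded in $x$. For complex $z=x+iy$, we define $J(\sigma,z)=\E_0[L_z(T)\Cost]$ whenever the integrand is integrable. Note that
\begin{equation}\label{complex}
\E_0\big[|L_z(T)|\Cost\big]=\E_x\big[e^{y^2\zeta_2(T)/2}\Cost\big].
\end{equation}
The integrand $L_z(T)\Cost$ is entire in $z$. So $J(\sigma,\cdot)$ is analytic on any open set where \eqref{complex} is locally bounded. Since $\max|W|$ has Gaussian tails, this includes a neighborhood of $\R$. Hence
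\begin{equation}\label{F}
F(z)=J(\sigma,z)-J_0(z)-\gamma-R_*/\omega_T(z)
\end{equation}
is real-analytic on $\R$. Its zero set in $I$ is $E$.

Tameness also gives $\frac d{dt}\E_aq^2\ge(2a-C_T)\E_aq^2+\frac12$. So $J(\sigma,a)$ grows exponentially as $a\to+\infty$, whereas $J_0(a)\le k(a)(q_0^2+T)$ grows linearly. Thus $F\not\equiv0$, and $E$ is finite. The proof of Theorem \ref{thm2} is complete. \qed

\subsection{Strategies Associated to Partitions}

In \cite{CEFR1}, a \emph{tame strategy associated to a partition} $(t_j)$ holds $u$ constant on each $[t_j,t_{j+1})$. The value $u(t_j)$ is a Borel function of $q(t_1),\dots,q(t_j)$ and of coin flips, bounded by a constant times $1+|q(t_j)|$. Running such a rule with $a=0$ gives a strategy in our sense, and by Girsanov's theorem the expected costs agree for all $a$. The general strategies of \cite{CEFR1} are $L^2$ limits of these. Running one of them with $a=0$ again gives a strategy in our sense, whose costs are no larger, by Fatou's lemma. Conversely, we have the following.

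\begin{lem}[Lemma on Partitions]\label{lem:partitions}
The infimum of $\sup_IR$ over tame strategies associated to partitions is $R_*$.
\end{lem}

\begin{proof}
Let $\sigma$ be as in Theorem \ref{thm2}, with tame constant $K$, and let $t_j=jT/n$. On $[t_j,t_{j+1})$, let $u^n$ be the mean of $u$ over $[t_{j-1},t_j]$ (zero if $j=0$), truncated at $\pm2K(1+|q^n(t_j)|)$. Here $q^n=q_0+X+\int u^n$. Without the truncation, $u^n\to u$ in $L^2$ and $q^n\to q$ uniformly, almost surely. So the truncation is eventually inactive, and the convergence persists.

The increment $X(t_{j+1})-X(t_j)$ is independent of $(u^n(t_i),X(t_i))_{i\le j}$. Use coin flips to draw the $j$th control from the conditional law of $u^n(t_j)$, given the earlier controls and $X(t_1),\dots,X(t_j)$. This defines a tame strategy $\sigma_n$ associated to the partition, and it reproduces the law of $(u^n(t_j),X(t_j))_j$. Its pair $(X,u)$ therefore converges in law, in $C[0,T]\times L^2[0,T]$, to that of $\sigma$.

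Let $a_n\to a$ in $I$. By \eqref{zeta}, $\Cost$ and $L_{a_n}(T)$ converge jointly in law. The likelihoods and their limit have mean $1$, so they are uniformly integrable. Also, $\E_{a_n}[\Cost^2]$ is bounded, by Gronwall's inequality. Hence $J(\sigma_n,a_n)\to J(\sigma,a)$. So $J(\sigma_n,\cdot)\to J(\sigma,\cdot)$ uniformly on $I$.
\end{proof}

\section{Long Horizons}

\subsection{Setup}

From now on $T$ is large, and $(\nu^T,E,\sigma^T)$ is any triple satisfying (I), (II), (III). Let $\mu^T$ be the probability measure proportional to $\nu^T/\omega_T$. By (I), $\sigma^T$ minimizes $\int R(\sigma,a)\,d\mu^T$. By (II) and (III), the minimum equals $\max_IR(\sigma^T,\cdot)$. Consequently,
\begin{equation}\label{saddle}
\max_IR(\sigma^T,\cdot)=R_*\le\int R(\sigma,a)\,d\mu^T(a)\qquad\text{for every strategy }\sigma .
\end{equation}
Lemma \ref{lem:fallback} with $\tau=0$ now shows that
\begin{equation}\label{crude}
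|R_*|\le C\ell,\qquad \AReg(\sigma^T,a)\le C\ell\quad(a\in I).
\end{equation}

We write $a=a_*+\eps z$, so that $z\in\Gamma$ whenever $a\in I$. For $w=k/\lambda^2$, one computes $(\log w)'=(\lambda-2a)/\lambda^2$ and $(\log w)''(1/\sqrt3)=-9/8$. Therefore, in Cases 1 and 2,
\begin{align}
\ell\,(w_*-w(a))&=2w_*\Delta(z)+o(1)&&\text{uniformly for bounded }z,\label{w1}\\
\ell\,(w_*-w(a))&\ge c|z|-C&&\text{for all }a\in I.\label{w2}
\end{align}
Our goal in (VI) is to prove that $R_*=R^0+o(1)$, where
\[
R^0=w_*\big[\ell+2\log\eps+2\log Z-\log(4\pi e\lambda(a_*))\big]-\gamma\omega(a_*).
\]

\subsection{Estimating a Gaussian Mean}

Let $\nu$ be a prior on $I^+$, and let $a\in I$. With $Y(s)=as+B(s)$, we write $\ee(s)$ for the mean of $\nu_{Y(s),s}$ minus $a$. Set
\[
D_\nu(a,S)=\int_0^S\E[\ee(s)^2]\,ds,\qquad \err_\nu(a)=\int_0^\infty\E|\ee(s)|^3\,ds .
\]
The process $\mathcal Z(s)=\int e^{(b-a)B(s)-(b-a)^2s/2}\,d\nu(b)$ satisfies $d\log\mathcal Z=\ee\,dB-\frac12\ee^2\,ds$. Let $\phi_S$ be the $N(0,1/S)$ density. Completing the square, we obtain
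\begin{equation}\label{D}
D_\nu(a,S)=-2\E\log\mathcal Z(S)=\log\frac S{2\pi e}-2\,\E\log(\nu*\phi_S)\Big(a+\frac{B(S)}S\Big).
\end{equation}

Suppose that $K\ge1$ and $\nu[a-\delta,a+\delta]\ge\delta/K$ for $0<\delta\le1$. We apply Lemma \ref{lem:post} with $x=a$ and $\delta=(1+s)^{-1/2}$, and recall that $|\ee|\le C$. This gives
\begin{equation}\label{emoment}
\|\ee(s)^2\|_{L^4}\le C\,\frac{\log(2+s)+\log K}{1+s},\qquad \err_\nu(a)\le C(1+\log K)^{3/2}.
\end{equation}

Let $\sigma_\nu$ be the feedback strategy $u=-\kappa(t,\bar a(t))q$, where $\bar a(t)$ is the mean of $\nu_{\zeta_1(t),\zeta_2(t)}$.

\begin{lem}[Lemma on Certainty Equivalence]\label{lem:CE}
Let $\nu$ be a prior on $I^+$ with $\nu[a-\delta,a+\delta]\ge\delta/\ell^3$ for all $a\in I$ and $0<\delta\le1$. Then, uniformly in $\nu$ and $a\in I$,
\[
R(\sigma_\nu,a)\le w(a)\,D_\nu\Big(a,\frac T{2\lambda(a)}\Big)-\gamma\omega(a)+C\err_\nu(a)+o(1).
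\]
\end{lem}

\begin{proof}
We work under $\PP_a$. Put $S=T/(2\lambda(a))$ and $H=\int_0^{\zeta_2(T)}\ee^2\,ds$. By \eqref{clock}, $\rho(0)\le CH$. By \eqref{emoment} and Lemma \ref{lem:horizon},
\[
\|H\|_{L^2}\le C\ell\log^2\big(2+\E_a\zeta_2(T)\big).
\]
Since $\E_a\zeta_2(T)$ is finite, Lemma \ref{lem:energy}(A) implies that it is at most $CT$. Hence $\|\rho(0)\|_{L^2}\le C\ell^3$.

By Lemma \ref{lem:energy}(B), the inequalities
\[
S-T^{3/4}\le\zeta_2(T-\ell)\le\zeta_2(T)\le S+T^{3/4}
\]
fail with probability at most $C\ell^2T^{-1/4}$. By Cauchy--Schwarz, their failure contributes $o(1)$ to $\E_a\rho(0)$. Suppose they hold. For $t\le T-\ell$, estimate \eqref{layer} and Taylor's formula give
\[
\big(\kappa(t,\bar a)-\kappa(t,a)\big)^2\le\big(k'(a)^2+C/T\big)(\bar a-a)^2+C|\bar a-a|^3 .
\]
For all $t$, the left side is at most $C(\bar a-a)^2$. So by \eqref{clock},
\[
\rho(0)\le\int_0^S\Big\{\big(k'(a)^2+C/T\big)\ee^2+C|\ee|^3\Big\}\,ds+C\int_{S-T^{3/4}}^{S+T^{3/4}}\ee^2\,ds .
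\]
By \eqref{emoment}, the last integral and the term with $C/T$ have expectation $o(1)$. It remains to multiply by $\omega_T=\omega+O(1/T)$.
\end{proof}

\subsection{The Upper Bound}

A \emph{test density} is a probability density $p$ on $\R$ such that $\log p$ is Lipschitz and $p(z)\ge c_p/(1+z^2)$. Fix such a $p$. Let $\nu$ be the law of $a_*+\eps z$ under $p$, conditioned to lie in $I^+$. Its density on $I^+$ is $f(a)=(1+o(1))\eps^{-1}p(z)$. For $a=a_*+\eps z\in I$ and $0<\delta\le1$,
\[
\nu[a-\delta,a+\delta]\ge c_p'\,\delta/(1+z^2)\ge\delta/\ell^3 .
\]
So Lemma \ref{lem:CE} applies. We estimate the two terms $\err_\nu$ and $D_\nu$ that appear there.

By \eqref{emoment}, $\err_\nu(a)\le C_p\log^{3/2}(2+|z|)$. Moreover, $\err_\nu(a)\to0$ uniformly for bounded $z$. Indeed, in that regime $a\to a_*$, and $\nu$ tends weakly to the point mass at $a_*$. So $\ee(s)\to0$ for each fixed $s$, and \eqref{emoment} allows dominated convergence.

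Next, let $S=T/(2\lambda(a))$. On $I^+$, the function $\log f$ has Lipschitz constant $C_p/\eps$. So if $|B(S)|\le S^{3/4}$, then $(\nu*\phi_S)(a+B(S)/S)\ge(1-o(1))f(a)$. The opposite event has probability at most $2e^{-\sqrt S/2}$, and on it we use
\[
-\log(\nu*\phi_S)\big(a+B(S)/S\big)\le CS+B(S)^2/S .
\]
Thus \eqref{D} yields, uniformly for $a\in I$,
\[
D_\nu(a,S)\le\ell-\log(4\pi e\lambda(a))+2\log\eps-2\log p(z)+o(1).
\]
Inserting these estimates into Lemma \ref{lem:CE}, and using \eqref{w1} and \eqref{w2}, we find that
\begin{align}
R(\sigma_\nu,a)&\le R^0+2w_*\log\frac{p_*(z)}{p(z)}+o(1)&&\text{uniformly for bounded }z,\label{u1}\\
R(\sigma_\nu,a)&\le R^0+C_p-c|z|&&\text{for all }a\in I.\label{u2}
\end{align}

Now let $\psi\in C_c^\infty(\R)$ and $0<\eta<1$. There is a test density with
\[
p\ge(1-\eta)\,e^\psi p_*\Big/\int e^\psi p_* .
\]
To build it, start from the density $e^\psi p_*/\int e^\psi p_*$. If $\Gamma$ is a half-line, remove the jump at $0$ by adding a linear ramp of small mass to the right of $0$. Then add a small multiple of $1/(1+z^2)$, and normalize. Using \eqref{u1} for bounded $z$ and \eqref{u2} for large $|z|$, we obtain the following result.

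\begin{lem}[Upper Bound Lemma]\label{lem:upper}
Given $\psi\in C_c^\infty(\R)$ and $0<\eta<1$, there are strategies $\sigma$, depending on $T$, such that uniformly for $a=a_*+\eps z\in I$,
\[
R(\sigma,a)\le R^0+2w_*\Big[\log\int e^\psi p_*-\psi(z)-\log(1-\eta)\Big]+o(1).
\]
In particular, taking $\psi=0$ and $\eta$ small, we have $R_*\le R^0+o(1)$.
\end{lem}

\subsection{The Lower Bound}

\begin{lem}[Lower Bound Lemma]\label{lem:lower}
$R_*\ge R^0-o(1)$.
\end{lem}

\begin{proof}
Fix $K$, and put $Z_K=\int_{\Gamma\cap[-K,K]}e^{-\Delta}$. Let $\nu$ be the law of $a_*+\eps z$, where $z$ has density $e^{-\Delta}/Z_K$ on $\Gamma\cap[-K,K]$. For large $T$, this is a prior on $I$. We run $\sigma^T$ under the joint law for $\nu$.

For $t\le T-\ell$, estimate \eqref{layer} gives $|\kappa(t,a)-\kappa(t,a')|\ge(1-C/T)|k(a)-k(a')|$. Therefore
\[
\E[r(t)^2|\F_t]\ge q(t)^2\operatorname{Var}(\kappa(t,a)|\F_t)\ge(1-C/T)\,q(t)^2\operatorname{Var}(k(a)|\F_t).
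\]
Let $V_k(s)$ be the variance of $k$ under $\nu_{Y(s),s}$. By \eqref{clock},
\[
\E\rho(0)\ge(1-C/T)\,\E\int_0^{\zeta_2(T-\ell)}V_k(s)\,ds .
\]
Since $a$ and $B$ are independent, $\nu_{Y(s),s}$ is the conditional law of $a$ given $Y(s)$. Comparison with the estimator $Y(s)/(1+s)$ shows that $\|V_k(s)\|_{L^2}\le C/(1+s)$.

Put $S=(1-\sqrt\eps)\,T/(2\lambda(a_*))$. On $\supp\nu$ we have $\lambda(a)=\lambda(a_*)+O_K(\eps)$. So \eqref{crude} and Lemma \ref{lem:energy}(B) give $\PP[\zeta_2(T-\ell)<S]\le T^{-1/4}$. By Cauchy--Schwarz,
\[
\E\rho(0)\ge\int_0^S\E V_k(s)\,ds-o(1).
\]

Let $\bar a$ and $V$ be the mean and variance of $\nu_{Y(s),s}$. By Taylor's formula, $k(a)$ differs from its conditional mean by $k'(\bar a)(a-\bar a)+O((a-\bar a)^2+V)$. We square, replace $k'(\bar a)$ by $k'(a)$, and use $\E V^{3/2}\le\E|a-\bar a|^3$. This gives
\[
\E V_k(s)\ge\E\big[k'(a)^2(a-\bar a)^2\big]-C\,\E|a-\bar a|^3 .
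\]
The last expectation is at most $C_K\min\{\eps^3,s^{-3/2}\}$, by comparison with the estimator $Y(s)/s$. Its integral over $s$ is therefore $O_K(\eps)$. Thus
\begin{equation}\label{low}
\int\AReg(\sigma^T,a)\,d\nu\ge\int\frac{w(a)D_\nu(a,S)}{\omega(a)}\,d\nu-o(1).
\end{equation}

By \eqref{D} and Jensen's inequality, $D_\nu(a,S)\ge\log(S/2\pi e)-2\log(\nu*\phi_S*\phi_S)(a)$. The density of $\nu$ is at most $e^{-\Delta(z)}/(\eps Z_K)$ on all of $\R$, and $S^{-1/2}=o(\eps)$. Hence, uniformly for $|z|\le K$,
\[
D_\nu(a,S)\ge\ell-\log(4\pi e\lambda(a_*))+2\log\eps+2\log Z_K+2\Delta(z)-o(1).
\]
By \eqref{w1}, it follows that on $\supp\nu$,
\[
w(a)D_\nu(a,S)\ge R^0+\gamma\omega(a_*)+2w_*\log(Z_K/Z)-o(1).
\]
On the other hand, \eqref{saddle} and \eqref{crude} give $\AReg(\sigma^T,a)\le\gamma+R_*/\omega(a)+o(1)$. We put these two estimates into \eqref{low}, and divide by $\int d\nu/\omega=1/\omega(a_*)+o(1)$. The result is
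\[
R_*\ge R^0+2w_*\log(Z_K/Z)-o(1).
\]
Since $Z_K\to Z$ as $K\to\infty$, the lemma follows.
\end{proof}

Lemmas \ref{lem:upper} and \ref{lem:lower} prove (VI).

\subsection{The Limiting Prior}

Integrate the inequality of Lemma \ref{lem:upper} against $\mu^T$, and apply \eqref{saddle} and (VI). Letting $T\to\infty$ and then $\eta\to0$, we get
\[
\limsup_{T\to\infty}\int\psi\Big(\frac{a-a_*}\eps\Big)\,d\mu^T(a)\le\log\int e^\psi p_*\qquad\text{for all }\psi\in C_c^\infty(\R).
\]
Replace $\psi$ by $\pm\theta\psi$, divide by $\theta$, and let $\theta\downarrow0$. This shows that the integral on the left converges to $\int\psi p_*$. Since $p_*$ has total mass one, the rescaled $\mu^T$ converge weakly to $p_*\,dz$.

Finally, $d\nu^T/d\mu^T=\omega_T/\int\omega_T\,d\mu^T$ is bounded, and tends to $1$ uniformly for bounded $z$. This proves (VII).

\section{Counting the Atoms}

\subsection{A Lower Bound from Entropy}

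Let $n=\#\supp\nu^T$; it is finite, by Section \ref{sec:analytic}. Let $\nu$ be the average of the uniform distribution on these $n$ points and the uniform distribution on $I^+$. By \eqref{emoment}, $\err_\nu\le C$ on $I$. If $a$ is one of the $n$ points, then $\mathcal Z(S)\ge\nu\{a\}\ge1/(2n)$, so \eqref{D} gives $D_\nu(a,S)\le2\log(2n)$. By \eqref{saddle} and Lemma \ref{lem:CE},
\[
R_*\le\int R(\sigma_\nu,a)\,d\mu^T\le2w_*\log(2n)+C .
\]
Comparing with (VI), we conclude that $n\ge c\,\eps\sqrt T$.

\subsection{Gaps in the Prior}

\begin{lem}[Lemma on Gaps]\label{lem:gaps}
There is a constant $C_1$ for which the following holds when $T$ is large. Let $\sigma$ be optimal for a prior $\nu$ on $I$. Let $x\in I^+$ satisfy $\AReg(\sigma,x)\le\ell^2$, and let $\sqrt T\le t_1\le T/2$. Then
\[
\nu[x-\delta,x+\delta]\ge e^{-C_1t_1},\qquad\text{where }\delta=C_1\ell^2/\sqrt{t_1}.
\]
\end{lem}

\begin{proof}
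We will pick a small constant $c_1$, and then a large $C_1$. Suppose the conclusion fails. We work under $\PP_x$. Set $S=t_1/(4\lambda(x))$ and $\theta=c_1/\ell$. By Lemma \ref{lem:energy}(B), $\zeta_2(t_1)\ge S$ with probability at least $0.9$.

Fix $s\in[S/2,S]$. For real $\xi$, let $x+m(\xi)$ and $V(\xi)$ be the mean and variance of $\nu_{xs+\xi,s}$. Note that $m'(\xi)=V(\xi)$. If $|\xi|\le S$, then the density of this measure with respect to $\nu$ is at most $e^{CS}$. So for large $C_1$ it gives mass at most $1/2$ to $[x-\delta,x+\delta]$, and therefore
\begin{equation}\label{away}
V+m^2\ge\delta^2/2\qquad(|\xi|\le S).
\end{equation}

Call $\xi$ \emph{bad} if $|\xi|>S$ or $V>\theta^2(V+m^2)$. At a bad point of $[-S,S]$, estimate \eqref{away} gives $m'\ge\theta^2(m^2+\delta^2)/3$. So the bad points of $[-S,S]$ have Lebesgue measure at most
\[
\frac3{\theta^2}\int\frac{m'}{m^2+\delta^2}\,d\xi\le\frac{3\pi}{\theta^2\delta}.
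\]
Consequently,
\[
\PP_x[B(s)\text{ is bad}]\le\frac C{\theta^2\delta\sqrt S}+\frac1S\le\frac C{c_1^2C_1}+\frac1S\le\frac1{100}.
\]
Let $\mathcal G$ be the set of $s\in[S/2,S]$ for which $B(s)$ isn't bad. By Markov's inequality, $\mathcal G$ has measure at least $S/4$ with probability at least $0.9$.

Now consider a time $t\le t_1$ with $\zeta_2(t)\in\mathcal G$ and $q(t)^2\ge S/(8t_1)$. Then $|q(t)|\ge c$. The posterior at that time satisfies $\sqrt V\le2\theta|m|$ and $m^2\ge\delta^2/4$. Since $t\le T/2$, estimate \eqref{layer} gives $\partial_a\kappa(t,\cdot)\ge c$ on $I^+$. So by \eqref{ce},
\[
|r(t)|\ge c|m||q|-C\sqrt V\,(|q|+\ell)\ge(c-Cc_1)|m||q|\ge c'\delta|q|,
\]
provided $c_1$ is small. The times $t\le t_1$ with $q(t)^2<S/(8t_1)$ contribute at most $S/8$ to $\zeta_2(t_1)$. Hence, by \eqref{clock}, $\rho(0)\ge c\,\delta^2S$ with probability at least $0.8$. Thus $\AReg(\sigma,x)\ge cC_1^2\ell^4>\ell^2$, a contradiction.
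\end{proof}

By \eqref{crude}, the lemma applies to $\sigma^T$ and $\nu^T$ at every $x\in I$. Taking $t_1=T/2$, we see that every point of $I$ lies within $C\ell^2/\sqrt T$ of an atom of $\nu^T$, as asserted in (V).

\subsection{Exponential Moments}

\begin{lem}[Lemma on Exponential Moments]\label{lem:exp}
There are constants $\eta\in(0,1)$ and $c>0$ such that, for large $T$, the strategy $\sigma^T$ satisfies
\[
\E_x\big[e^{c\,\zeta_2(T)}\big]\le e^{CT}\qquad\text{whenever }|x|\le A+\eta .
\]
\end{lem}

\begin{proof}
We apply Lemma \ref{lem:gaps} with $t_1=\sqrt T$, so that $\delta=C_1\ell^2T^{-1/4}$. We claim that for all real $y$ and all $s>0$,
\begin{equation}\label{thick}
\int\big(b-\Pi(y/s)\big)^2\,d\nu^T_{y,s}(b)\le\delta^2+2C_1\sqrt T/s .
\end{equation}
If $y/s\in I$, this is Lemma \ref{lem:post}, centered at $y/s$. For $y/s\ge A$, the left side is nonincreasing in $y$, because $(b-A)^2$ decreases on $I$. The case $y/s\le-A$ is similar. This proves \eqref{thick}.

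We now work under $\PP_x$. By \eqref{thick}, at information times $s\ge T^{3/4}$ the posterior satisfies
\[
V\le CT^{-1/4},\qquad |\bar a-x|\le CT^{-1/8}+\eta+|B(s)|/s .
\]
By \eqref{ce},
\[
2|qr|\le\big\{C|\bar a-x|+C\sqrt V+\ell^2V\big\}q^2+C .
\]
Let $s^*=\sup\{s:|B(s)|>\eta s\}$. The quantity in braces is at most $C\ell^2$ for $s\le T^{3/4}$, and at most $C$ for larger $s$. Once $s$ exceeds both $T^{3/4}$ and $s^*$, it is at most $C_2\eta$, for large $T$. Here $C_2$ doesn't depend on $\eta$. Hence, by \eqref{clock},
\begin{equation}\label{qr}
2\int_0^T|qr|\le CT+Cs^*+C_2\eta\,\zeta_2(T).
\end{equation}

Let $g(t)=\exp\big(-2\int_0^t(k(x)-\kappa(t',x))\,dt'\big)$. By \eqref{kappa} and \eqref{layer}, $c\le g\le1$. Put
\[
Q=\int_0^Tgq^2\,dt,\qquad N=2\int gq\,dW,\qquad\text{so that }\langle N\rangle_T\le4Q .
\]
Applying \eqref{ito} to $gq^2$, we get $2Q\le q_0^2+T+2\int_0^T|qr|+N_T$. We fix $\eta$ so small that the last term in \eqref{qr} is at most $Q$. Then
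\[
\tfrac12Q\le CT+Cs^*+\big(N_T-\tfrac18\langle N\rangle_T\big).
\]
The exponential supermartingale gives $\E_x\exp\big(\frac14(N_T-\frac18\langle N\rangle_T)\big)\le1$. Time inversion and the reflection principle give $\PP_x[s^*>s]\le2e^{-\eta^2s/2}$. Since $\zeta_2(T)\le CQ$, the lemma follows by Cauchy--Schwarz.
\end{proof}

\subsection{An Upper Bound from Jensen's Formula}

Let $\eta$ be as in Lemma \ref{lem:exp}. For a small constant $\eta'>0$, consider the rectangle
\[
\mathcal R=\{x+iy:|x|<A+\eta,\ |y|<\eta'\}.
\]
By \eqref{ce}, the cost of $\sigma^T$ is at most $C(\zeta_2(T)+\ell^2T)$. So \eqref{complex} and Lemma \ref{lem:exp} show that $J(\sigma^T,\cdot)$ is analytic on $\mathcal R$, and bounded there by $e^{CT}$.

If $\eta'$ is small, the denominator in \eqref{kappa} is bounded away from zero on $\mathcal R$, uniformly in $T-t\ge0$. For large $T-t$ this holds because it is close to $\lambda-a$, and for bounded $T-t$ it holds by compactness. Hence $J_0$ is analytic on $\mathcal R$, with $|J_0|\le CT$. The function $F$ of \eqref{F}, formed from $\sigma^T$, is therefore analytic on $\mathcal R$, and $|F|\le e^{CT}$.

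Let $x_1=A+\eta/2$. The prior $\nu^T$ has no mass within distance $\eta/4$ of $x_1$. So Lemma \ref{lem:gaps}, with $t_1=T/2$, forces $\AReg(\sigma^T,x_1)>\ell^2$. By \eqref{crude},
\[
F(x_1)\ge\ell^2-C\ell\ge1 .
\]
Map $\mathcal R$ conformally onto the unit disc, sending $x_1$ to $0$. The image of $I$ lies in a concentric disc of some radius $r_0<1$, independent of $T$. Since $F$ vanishes on $E$, Jensen's formula gives
\[
\#E\cdot\log\frac1{r_0}\le\log\frac{\sup_{\mathcal R}|F|}{|F(x_1)|}\le CT .
\]
This is the remaining assertion of (V). The proof of Theorem \ref{thm3} is complete. \qed

\end{document}
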